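\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\Sc}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\subopt}{\mathrm{SubOpt}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Gl}{G_{\mathrm{lost}}}

\title{Tight Rates and a $\sqrt d$ Computational Gap for\\ Corruption-Robust Offline Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

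\begin{abstract}
We consider offline reinforcement learning in a $d$-dimensional linear MDP with horizon $H$. An adversary replaces an $\epsilon$ fraction of the $N$ transitions, and the data cover only a comparator policy, with relative condition number $\kappa$. Zhang, Chen, Zhu and Sun bounded the loss due to corruption by $\tilde O(H^2d\sqrt{\kappa\epsilon})$, given a robust regression oracle, and left tightness open. We show that the optimal loss in their model is $\Theta(H^2\sqrt{d\kappa\epsilon})$ for bounded rewards, and we attain it in polynomial time without an oracle. If the learner also knows the initial distribution and coverage is measured step by step, the corruption term becomes dimension-free: the minimax rate is $\tilde\Theta(H^2\sqrt{\kappa(\epsilon+d/N)})$. Unless $\mathsf{NP}=\mathsf{RP}$, however, the best polynomial-time rate is $\tilde\Theta(H^2\sqrt{d\kappa(\epsilon+1/N)})$, which we also attain. Finally, subgaussian reward noise of scale $\sigma$ enters the corruption term as $\sqrt\sigma$ rather than $\sigma$, and this too is optimal up to a logarithm.
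\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) seeks a good policy from transitions that were recorded in advance. Such records seldom cover every policy, so the usual goal is to compete with the policies they do cover. Pessimism achieves this goal, and in linear models it comes in two forms. Pessimistic value iteration subtracts a bonus at each state-action pair \citep{jin2021}. Pessimistic actor-critic methods only underestimate the value at the initial distribution \citep{zanette2021,xie2021}. For contextual bandits, \citet{li2022} observed that the second form has the sharper upper bound, while the first works for all initial distributions at once.

A recorded dataset can also be tampered with. \citet{zhang2022} formalized this by letting an adversary replace an $\epsilon$ fraction of the tuples. For a linear MDP with reward noise $\sigma$ and relative condition number $\kappa$, their main result (Theorem 3.3) bounds the suboptimality by
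\begin{equation}\label{eq:old}
\tilde O\Big((\sigma+H)\sqrt{H^3\kappa/N}\,\mathrm{poly}(d)+\big(H^2d+\sigma H\sqrt d\big)\sqrt{\kappa\epsilon}\Big),
\end{equation}
assuming a robust regression oracle. Their lower bound is $\Omega(dH\epsilon)$, and they listed the gaps in $H$ and $\epsilon$ as open.

Later work changed the assumptions in several ways. \citet{ye2023} obtain a loss linear in the corruption level, under uniform coverage or a weighted coverage condition, against an adversary who alters rewards and transitions during collection. \citet{mandal2025} study preference feedback and obtain a loss scaling as $H^2d^{3/2}\sqrt\epsilon$ under a generalized coverage ratio. Closest to this paper, \citet{tran2026} give a robust actor-critic for $s$-sparse MDPs with $\ell_1$-bounded parameters and coverage at every step. Their corruption term is $\tilde O(H^3\sqrt{s\kappa\epsilon})$ and their sampling error decays as $N^{-1/4}$. This uses an intractable oracle; with an efficient one, $\sqrt\epsilon$ becomes $\epsilon^{1/4}$. These results leave the original question unanswered:

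\begin{center}
\emph{How much does $\epsilon$-contamination cost under partial coverage,\\ and is the cost the same for efficient learners?}
\end{center}

Our contributions are as follows; see also Table~\ref{tab:rates}.
\begin{enumerate}[leftmargin=*]
\item In the model of \citet{zhang2022}, we reduce the corruption term of \eqref{eq:old} to $\tilde O(H(H+\sqrt\sigma)\sqrt{d\kappa\epsilon})$, in polynomial time and without an oracle (Theorem~\ref{thm:lsvi}). A lower bound matches this in all of $d,H,\kappa,\sigma,\epsilon$ (Theorem~\ref{thm:lb}).
\item When the initial distribution is known, we remove $d$ from the corruption term (Theorem~\ref{thm:ac}). In terms of a stepwise condition number $\bar\kappa$, the whole bound, sampling term included, is minimax optimal up to logarithms.
\item We prove that the dimension-free rate is NP-hard to attain (Theorem~\ref{thm:hard}). Efficient learners lose a factor $\sqrt d$ in the corruption term, and a polynomial-time version of our algorithm loses no more.
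\item We show that a bound on $\bar\kappa$ can substitute for knowledge of $\epsilon$ (Corollary~\ref{cor:agn}).
\end{enumerate}
With $\epsilon=0$, our polynomial-time actor-critic has error $\tilde O(H(H+\sigma)\sqrt{d\bar\kappa/N})$. \citet{zanette2021} obtain this dependence on $d$ when a ball of uniformly bounded linear functions is closed under Bellman backups. The standard linear MDP normalization does not guarantee that property, and our analysis does without it.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
 & Initial distribution & Computation & Corruption term\\
\midrule
\citet{zhang2022} & unknown & regression oracle & $\tilde O(H^2d\sqrt{\kappa\epsilon})$\\
Theorems \ref{thm:lb}, \ref{thm:lsvi} & unknown & polynomial or unlimited & $\Theta(H^2\sqrt{d\kappa\epsilon})$\\
Theorems \ref{thm:ac}, \ref{thm:hard} & known & polynomial, if $\mathsf{NP}\ne\mathsf{RP}$ & $\Theta(H^2\sqrt{d\bar\kappa\epsilon})$\\
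Theorems \ref{thm:lb}, \ref{thm:ac} & known & unlimited & $\Theta(H^2\sqrt{\bar\kappa\epsilon})$\\
\bottomrule
\end{tabular}
\caption{Loss due to corruption for rewards in $[0,1]$. Every entry is capped at $H$.}
\label{tab:rates}
\end{table}

\section{Preliminaries}

We use the model of \citet{zhang2022}, without their oracle assumption. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $\|u\|_M^2=u^\top Mu$. The map $\clip_{[a,b]}$ is the projection onto $[a,b]$.

\paragraph{Environment.}
An episodic MDP $(\Sc,\A,P,R,H,\mu_0)$ has finite state and action spaces, with $|\A|\ge2$, and initial distribution $\mu_0$. None of our error bounds depends on $|\Sc|$. We abbreviate $x=(s,a)$. A policy $\pi$ has value functions $V_h^\pi,Q_h^\pi$ and return $J(\pi)=\E_{\mu_0}V_1^\pi$, and $d_h^\pi$ is the law of its $h$-th state-action pair. A mixture policy draws one policy at the start of the episode and follows it. The Bellman operator is $(\Bb V)(x)=\E[R(x)+V(s')\mid x]$. Against a comparator $\tilde\pi$, the loss is $\subopt(\pi,\tilde\pi)=J(\tilde\pi)-J(\pi)$.

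\begin{assumption}[Linear MDP, \citealp{jin2020}]\label{ass:lin}
For a known map $\phi:\Sc\times\A\to\R^d$,
\[
P(s'\mid x)=\phi(x)^\top\mu(s'),\qquad R(x)=\phi(x)^\top\theta+\omega,
\]
where, given $x$, the noise $\omega$ has mean zero and is $\sigma^2$-subgaussian. Moreover $\|\phi(x)\|\le1$, $\phi(x)^\top\theta\in[0,1]$, $\|\theta\|\le\sqrt d$ and $\|\sum_{s'}|\mu(s')|\|\le\sqrt d$, with absolute values taken coordinatewise.
\end{assumption}
For $V:\Sc\to\R$ let $p(V)=\sum_{s'}V(s')\mu(s')$. Then $\Bb V=\phi^\top(\theta+p(V))$ and $\|p(V)\|\le\sqrt d\,\|V\|_\infty$.

\paragraph{Data and contamination.}
The clean tuples $(\tilde x_i,\tilde r_i,\tilde s_i')$, $i\in[N]$, are i.i.d. The pair $\tilde x_i$ is drawn from an unknown distribution $\nu$, and the MDP generates the reward and the next state.

\begin{assumption}[$\epsilon$-Contamination]\label{ass:eps}
After seeing all clean tuples, an adversary replaces at most $\epsilon N$ of them by arbitrary elements of $\Sc\times\A\times\R\times\Sc$. The learner receives the result, $D=\{(x_i,r_i,s_i')\}_{i\in[N]}$.
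\end{assumption}

\paragraph{Coverage.}
Let $\Sigma_\nu=\E_\nu[\phi\phi^\top]$ and $\Sigma_h=\E_{d_h^{\tilde\pi}}[\phi\phi^\top]$. Let $\kappa$ and $\kappa_h$ be the smallest numbers such that
\[
\frac1H\sum_{h=1}^H\Sigma_h\preceq\kappa\Sigma_\nu,\qquad \Sigma_h\preceq\kappa_h\Sigma_\nu,
\]
and put $\bar\kappa=\frac1H\sum_h\kappa_h$. Here $\kappa$ is the \emph{relative condition number} of \citet{zhang2022}. We call $\bar\kappa$ the \emph{stepwise condition number}; an assumption imposed at every step bounds the larger quantity $\max_h\kappa_h$. By Lemma~\ref{lem:kappa},
\begin{equation}\label{eq:kappas}
1\le\kappa\le\bar\kappa\le\min(d,H)\,\kappa .
\end{equation}

\paragraph{Computation.}
Polynomial time means polynomial in $N,d,H,|\A|$ and the cost of evaluating $\phi$, but not in $|\Sc|$. A known $\mu_0$ is part of the input, as an explicit list. As usual, we treat second-order cone programs as exactly solvable in polynomial time.

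\section{Algorithms and Main Results}

Both of our algorithms rest on the same two estimators. In the upper bounds we take $\epsilon\in[1/N,1]$; a smaller $\epsilon$ can be replaced by $1/N$, and the sampling terms absorb the difference. With $C_0$ a large absolute constant, set
\[
\iota=C_0\log\frac{2dHN|\A|(1+\sigma)}{\delta},\qquad
\tau=\sigma\sqrt{\log\frac{e(1+\sigma^2)}{\epsilon}},\qquad
\lambda=\frac\epsilon d+\frac\iota N .
\]
If the clean rewards lie in $[0,1]$, one may take $\tau=0$ instead. Write
\[
\phi_i=\phi(x_i),\qquad G=\frac1N\sum_i\phi_i\phi_i^\top,\qquad \Lambda=G+\lambda I,\qquad \bar r_i=\clip_{[-\tau,1+\tau]}(r_i).
\]
We estimate $\theta$ and $p(V)$ separately:
\begin{align}
\hat\theta&\in\arg\min_{w}\Big\{\sum_i(\phi_i^\top w-\bar r_i)^2:\ \|w\|\le\sqrt d,\ \ \phi_i^\top w\in[0,1]\text{ for all }i\Big\},\label{eq:theta}\\
\hat p(V)&=\Lambda^{-1}\frac1N\sum_i\phi_iV(s_i').\label{eq:phat}
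\end{align}
For a complexity parameter $n\ge d$ and a large absolute constant $C$, the confidence radius is
\[
\beta_n=C\Big[(H+\sqrt\tau)\sqrt\epsilon+(H\sqrt n+\tau\sqrt d)\sqrt{\iota/N}\Big].
\]
Algorithm~\ref{alg:lsvi} inserts these estimators into pessimistic value iteration \citep{jin2021,zhang2022}. We first state the lower bounds that our algorithms have to meet.

\begin{algorithm}[H]
\caption{Value Iteration with Bounded Regression}\label{alg:lsvi}
\begin{algorithmic}[1]
\STATE Compute $\hat\theta$. Set $\hat V_{H+1}=0$ and $\Gamma(x)=\beta_{d^2}\|\phi(x)\|_{\Lambda^{-1}}$.
\FOR{$h=H,\dots,1$}
\STATE $\hat Q_h(x)\leftarrow\clip_{[0,H-h+1]}\big(\phi(x)^\top(\hat\theta+\hat p(\hat V_{h+1}))-\Gamma(x)\big)$.
\STATE $\hat V_h(s)\leftarrow\max_a\hat Q_h(s,a)$, and let $\hat\pi_h(s)$ be a maximizing action.
\ENDFOR
\STATE Return $\hat\pi$.
\end{algorithmic}
\end{algorithm}

\subsection{Minimax Lower-bounds}

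\begin{theorem}[Minimax lower bounds]\label{thm:lb}
There is an absolute constant $c>0$ with the following property. Let $d\ge7$, $H\ge2$, $\kappa_0\ge8$, $\sigma\ge0$, $\epsilon\in(0,1]$ and $N\ge1$. For every learner there are an instance and an adversary satisfying Assumptions~\ref{ass:lin} and~\ref{ass:eps}, with an optimal policy $\pi^*$ for which $\kappa\le\bar\kappa\le\kappa_0$, such that with probability at least $1/5$:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item if the learner is not given $\mu_0$,
\[
\subopt(\hat\pi,\pi^*)\ge c\min\Big\{H,\ H(H+\sqrt\sigma)\sqrt{d\kappa_0\epsilon}\Big\};
\]
\item if the learner is given $\mu_0$,
\[
\subopt(\hat\pi,\pi^*)\ge c\min\Big\{H,\ H\sqrt{\kappa_0}\Big[(H+\sqrt\sigma)\sqrt\epsilon+(H+\sigma)\sqrt{d/N}\Big]\Big\}.
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:lb} has the proof. In the hard instances, the first action commits the agent to one of $m$ \emph{lanes}. The feature of lane $j$ puts a small weight $b$ on a direction $f_j$, and in a bad lane this direction leads to a sink. Entering a bad lane therefore costs about $H^2b$. The data reveal $f_j$ only through a \emph{probe} state of mass about $\epsilon$, whose samples the adversary can rewrite. Coverage compares second moments, so a policy that spreads over the lanes remains covered as long as $b^2/m\lesssim\kappa_0\epsilon$. Two lanes give $H^2\sqrt{\kappa_0\epsilon}$. When $\mu_0$ is unknown, a single bad lane can be offered at every start state while the comparator spreads over $m\approx d/2$ good ones.

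\begin{remark}[Rate in $\epsilon$]
The term $\sqrt\epsilon$ in \eqref{eq:old} cannot be improved to $\epsilon$ by a better bonus or by any other method. The earlier bound $\Omega(dH\epsilon)$ comes from tabular instances in which $\kappa$ grows with $d$, so it does not conflict with the dimension-free result below.
\end{remark}

\subsection{Robust Learning without the Initial Distribution}

We begin with a learner that, like that of \citet{zhang2022}, is not told $\mu_0$.

\begin{theorem}[Robust learning with unknown $\mu_0$]\label{thm:lsvi}
Under Assumptions~\ref{ass:lin} and~\ref{ass:eps}, Algorithm~\ref{alg:lsvi} runs in polynomial time. With probability at least $1-\delta$, for all comparators $\tilde\pi$ with $\kappa<\infty$,
\[
\subopt(\hat\pi,\tilde\pi)\lesssim H\sqrt{d\kappa}\,\Big[(H+\sqrt\tau)\sqrt\epsilon+\frac{(Hd+\sigma\sqrt d)\,\iota}{\sqrt N}\Big].
\]
\end{theorem}

The corruption term matches Theorem~\ref{thm:lb}(a) up to an absolute constant whenever $\tau\le H^2$. Otherwise it matches up to the fourth root of a logarithm. The proof, in Appendix~\ref{app:ub}, starts from the following estimate. Its uniformity matters, because the adversary can make our value functions depend on every clean sample.

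\begin{lemma}[Estimation error]\label{lem:est}
Let $\mathcal V$ be a fixed class of functions $\Sc\to[0,H]$ that has an $(H/N)$-net in sup norm of log-cardinality at most $n\iota$, where $n\ge d$. With probability at least $1-\delta/2$,
\[
\|\hat\theta-\theta\|_\Lambda+\sup_{V\in\mathcal V}\|\hat p(V)-p(V)\|_\Lambda\le\beta_n .
\]
\end{lemma}

\begin{remark}[Sources of the improvement]
\citet{zhang2022} add $\epsilon I$ to the covariance to make up for deleted features. Since the parameters have norm $H\sqrt d$, this inflates the radius to $H\sqrt{d\epsilon}$. But the deleted features have total \emph{trace} at most $\epsilon$. Adding $(\epsilon/d)I$ therefore already gives $\tr(\Lambda^{-1}\Sigma_\nu)\le4d$, and the radius stays at $H\sqrt\epsilon$.

The gain in $\sigma$ comes from the range constraints in \eqref{eq:theta}. A corrupted reward has size $O(1+\tau)$ and multiplies a prediction error of size at most $1$. Corruption thus adds only $O((1+\tau)\epsilon)$ to the squared error. The product of noise level and prediction range also appears in the study of convex robust regression by \citet{chen2021}.
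\end{remark}

\subsection{Robust Learning with the Initial Distribution}

Theorem~\ref{thm:lb}(b) leaves room to remove $\sqrt d$ when $\mu_0$ is known. We build on the actor-critic of \citet{zanette2021}, which \citet{tran2026} also use under corruption. Given a policy $\pi$ and vectors $w=(w_1,\dots,w_H)$, with $w_{H+1}=0$, define
\[
V_h^{\pi,w}(s)=\sum_a\pi_h(a\mid s)\phi(s,a)^\top w_h,\qquad
\rho_h(\pi,w)=\big\|w_h-\hat\theta-\hat p(V^{\pi,w}_{h+1})\big\|_\Lambda .
\]
We require the critic's predictions to lie in the correct range on a set of states $\Sc_0$:
\[
\mathcal W=\big\{v\in\R^d:\ \|v\|\le H\sqrt d,\ \ \phi(s,a)^\top v\in[0,H]\text{ for all }s\in\Sc_0,\ a\in\A\big\}.
\]
The \emph{global} version takes $\Sc_0=\Sc$. The \emph{local} version takes $\Sc_0=\{s_1',\dots,s_N'\}$.

\begin{algorithm}[H]
\caption{Range-Constrained Actor-Critic}\label{alg:ac}
\begin{algorithmic}[1]
\STATE Compute $\hat\theta$. Set $\eta=\sqrt{2\log|\A|/N}\,/(H\sqrt d)$.
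\FOR{$t=1,\dots,N$}
\STATE Actor: $\pi_h^t(a\mid s)\propto\exp\big(\eta\sum_{k<t}\phi(s,a)^\top w_h^k\big)$ for all $h$.
\STATE Critic: let $w^t$ minimize $\E_{\mu_0}V_1^{\pi^t,w}$ over $w\in\mathcal W^H$, subject to $\rho_h(\pi^t,w)\le\beta_d$ for all $h$. If no $w$ is feasible, set $w^t=0$.
\ENDFOR
\STATE Return the uniform mixture $\hat\pi$ of $\pi^1,\dots,\pi^N$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Robust learning with known $\mu_0$]\label{thm:ac}
Let $B=1$ for the global version of Algorithm~\ref{alg:ac} and $B=\sqrt d$ for the local version. Under Assumptions~\ref{ass:lin} and~\ref{ass:eps}, with probability at least $1-\delta$, for all comparators $\tilde\pi$ with $\bar\kappa<\infty$,
\[
\subopt(\hat\pi,\tilde\pi)\lesssim H\sqrt{\bar\kappa}\,\Big[(BH+\sqrt\tau)\sqrt\epsilon+(H+\sigma)\,\iota\sqrt{d/N}\Big].
\]
The local version runs in polynomial time. The running time of the global version is also polynomial in $|\Sc|$.
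\end{theorem}

The global version matches every term of Theorem~\ref{thm:lb}(b) up to logarithms. By \eqref{eq:kappas}, its corruption term is $\tilde O(H^{3/2}(H+\sqrt\sigma)\sqrt{\kappa\epsilon})$ in terms of the original $\kappa$, which is still free of $d$.

The local version is the harder one to analyze. At unseen states its critic can be as large as $H\sqrt d$, and treating it as a regression target of that size would cost another $\sqrt d$. Clipping the critic would destroy the log-linear form of the actor, a difficulty known from online policy optimization \citep{sherman2024,cassel2024}. We clip only in the analysis, and bound the \emph{overshoot}
\[
o_v(s)=\big(\max_a\phi(s,a)^\top v-H\big)_+
\]
by applying a PAC-Bayesian margin argument \citep{langford2002,catoni2007} at every scale.

\begin{lemma}[Overshoot]\label{lem:over}
With probability at least $1-\delta/4$, every $v$ in the local set $\mathcal W$ satisfies
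\[
\E_{x\sim\nu,\,s'\sim P(\cdot\mid x)}\big[o_v(s')^2\big]\lesssim H^2d\,(\epsilon+\iota^2/N).
\]
\end{lemma}

The same analysis yields a version that does not need to know $\epsilon$. It penalizes the Bellman residual instead of constraining it, as \citet{xie2021} do, but with an unsquared norm.

\begin{corollary}[Learning with unknown $\epsilon$]\label{cor:agn}
Fix $\kappa_0\ge1$. Run Algorithm~\ref{alg:ac} with $\lambda=\iota/N$ and $\tau=\sigma\sqrt\iota$. Drop the constraints $\rho_h\le\beta_d$, and add $(2H\kappa_0\sum_h\rho_h^2)^{1/2}$ to the critic's objective. This algorithm does not use $\epsilon$. It satisfies the bound of Theorem~\ref{thm:ac}, with $\kappa_0$ in place of $\bar\kappa$, for all comparators with $\bar\kappa\le\kappa_0$.
\end{corollary}

\begin{remark}[Agnostic learning]
Theorem 3.4 of \citet{zhang2022} rules out learners that know neither the corruption level nor the coverage. When $\mu_0$ is known, Theorem~\ref{thm:ac} and Corollary~\ref{cor:agn} show that either one suffices.
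\end{remark}

It remains to decide whether a cleverer efficient algorithm could reach $B=1$. The next theorem rules this out.

\begin{theorem}[Efficient learners must pay $\sqrt d$]\label{thm:hard}
There is an absolute constant $c>0$ with the following property. Fix $d\ge7$, $H\ge2$, $\kappa_0\ge8$ and $\epsilon\in(0,1]$. Consider instances of Assumptions~\ref{ass:lin} and~\ref{ass:eps} with $\sigma=0$, two actions, one known start state, $\bar\kappa\le\kappa_0$ for $\pi^*$, and $\phi$ given as a Boolean circuit. Suppose a randomized learner uses time and samples polynomial in the circuit size, and returns a policy that can be sampled in polynomial time. If on every such instance, with probability at least $0.9$,
\[
\subopt(\hat\pi,\pi^*)\le c\min\big\{H,\ H^2\sqrt{d\kappa_0\epsilon}\big\},
\]
then $\mathsf{NP}=\mathsf{RP}$.
\end{theorem}

The proof, in Appendix~\ref{app:hard}, uses two lanes whose probes exist only if two given formulas are satisfiable. If a probe exists, its feature must produce a probability distribution, and this limits how bad the lane can be. If it does not exist, only the norm bound applies, and the lane can be about $\sqrt d$ times worse. After the adversary deletes the probe samples, choosing the safer lane amounts to deciding which formula is satisfiable.

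\begin{remark}[Statistical vs.\ computational limits]
If $\mathsf{NP}\neq\mathsf{RP}$, Theorems~\ref{thm:lb}(b) and~\ref{thm:hard} show that every term of the local bound is optimal for efficient learners, up to logarithms. The hard instance uses only five coordinates, so the factor $\sqrt d$ comes from the parameter norm in Assumption~\ref{ass:lin}. The gap disappears if tractable convex constraints, satisfied by the true $Q$-functions, force $|\phi^\top w_h|\le H$ everywhere: once they are added to the local program, our proof applies with $B=1$. The $\ell_1$ normalization of \citet{tran2026} is an example, although we do not recover their logarithmic dependence on the ambient dimension in sparse models.
\end{remark}

\section{Discussions and Conclusion}

We determined the cost of $\epsilon$-contamination in linear MDPs under partial coverage. The basic cost is $H^2\sqrt{\bar\kappa\epsilon}$. It grows by $\sqrt d$ if the learner lacks the initial distribution or must run in polynomial time, and by no more if both restrictions apply. Three questions remain.
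\begin{enumerate}[leftmargin=*]
\item For unknown $\mu_0$, only the corruption term is shown to be tight. We do not know the optimal sampling term.
\item For known $\mu_0$, our rates are tight in $\bar\kappa$. In terms of $\kappa$, the upper and lower bounds can differ by $\sqrt{\min(d,H)}$.
\item The factor $\sqrt\sigma$ relies on light tails. We have not treated rewards that have only a finite variance.
\end{enumerate}

\appendix

\section{Basics}

Since $\subopt\le H$ and $\kappa\ge1$, our upper bounds are trivial when $N<d\iota$. We therefore assume $N\ge d\iota$ here and in Appendix~\ref{app:ub}. The lemmas use only the following properties of $\lambda$ and $\tau$:
\begin{equation}\label{eq:params}
\frac\iota N\le\lambda\le\frac\epsilon d+\frac\iota N\le2,\qquad \tau\le\sigma\sqrt\iota,\qquad
\big|\E[\clip_{[-\tau,1+\tau]}(R(x))]-\phi(x)^\top\theta\big|\le2\sqrt\epsilon .
\end{equation}
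The last bound is trivial if rewards lie in $[0,1]$. Otherwise the bias is at most
\[
\E(|\omega|-\tau)_+\le\int_\tau^\infty2e^{-t^2/2\sigma^2}dt\le\sqrt{2\pi}\,\sigma e^{-\tau^2/2\sigma^2}\le2\sqrt\epsilon .
\]
The parameters of Corollary~\ref{cor:agn} also satisfy \eqref{eq:params}.

\begin{lemma}\label{lem:kappa}
If $\kappa<\infty$, then $1\le\kappa\le\bar\kappa\le\min(d,H)\kappa$.
\end{lemma}
\begin{proof}
The vector $p(1)$ satisfies $\phi^\top p(1)\equiv1$, so $\kappa\ge1$. Averaging $\Sigma_h\preceq\kappa_h\Sigma_\nu$ gives $\kappa\le\bar\kappa$. From $\Sigma_h\preceq H\kappa\Sigma_\nu$ we get $\kappa_h\le H\kappa$. Finally, $\kappa_h\le\tr(\Sigma_\nu^+\Sigma_h)$, and these traces have average at most $d\kappa$.
\end{proof}

\begin{lemma}\label{lem:tele}
For any functions $Q_h,V_h$ with $V_{H+1}=0$,
\[
J(\tilde\pi)-\E_{\mu_0}V_1=\sum_{h}\E_{d_h^{\tilde\pi}}\big[\Bb V_{h+1}-Q_h\big]+\sum_h\E_{d_h^{\tilde\pi}}\big[Q_h(s,a)-V_h(s)\big].
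\]
\end{lemma}
\begin{proof}
The right side equals $\sum_h\E_{\tilde\pi}[R(x_h)+V_{h+1}(s_{h+1})-V_h(s_h)]$, which telescopes.
\end{proof}

Let $\Gl=\frac1N\sum_{i\text{ replaced}}\phi(\tilde x_i)\phi(\tilde x_i)^\top$. Then $\tr\,\Gl\le\epsilon$ and $\|u\|_{\Gl}^2\le\epsilon\max_x(\phi(x)^\top u)^2$.

\begin{lemma}\label{lem:cov}
With probability at least $1-\delta/4$, $\ \Sigma_\nu\preceq2(\Lambda+\Gl)$.
\end{lemma}
\begin{proof}
Let $M=\Sigma_\nu+\lambda I$ and $X_i=M^{-1/2}(\phi(\tilde x_i)\phi(\tilde x_i)^\top+\lambda I)M^{-1/2}$. Then $\E X_i=I$ and $0\preceq X_i\preceq(3/\lambda)I$. By Lemma~\ref{lem:chernoff}, $\frac1N\sum_iX_i\succeq I/2$ except with probability $de^{-N\lambda/24}\le\delta/4$. It remains to note that $\frac1N\sum_i\phi(\tilde x_i)\phi(\tilde x_i)^\top\preceq G+\Gl$.
\end{proof}

For $u\in\R^d$ define the bounded test function $g_u(x)=\clip_{[-1,1]}(\phi(x)^\top u)$.

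\begin{lemma}\label{lem:noise}
Let $\mathcal Y$ be a fixed class of functions $y(r,s')$ with values in an interval of length $Y$. Suppose it has a $(Y/N)$-net in sup norm of log-cardinality at most $n\iota$, where $n\ge d$. Write $\bar y(x)=\E[y(R(x),s')\mid x]$. With probability at least $1-\delta/4$, for all $y\in\mathcal Y$ and $\|u\|\le2\sqrt{dN}$,
\[
\frac1N\sum_ig_u(x_i)\big(y(r_i,s_i')-\bar y(x_i)\big)\lesssim Y\Big[\epsilon+(\|u\|_G+\sqrt\epsilon)\sqrt{n\iota/N}\Big].
\]
\end{lemma}
\begin{proof}
Let $Z(u,y)$ be the same average over the clean tuples, and let $a(u)^2=\frac1N\sum_ig_u(\tilde x_i)^2$. Condition on the $\tilde x_i$. For fixed $(u,y)$, Hoeffding's inequality gives $Z(u,y)\le Ya(u)\sqrt{L/(2N)}$ except with probability $e^{-L}$.

Take a union bound over the net of $\mathcal Y$ and a $(1/N)$-net of the ball; some $L\lesssim n\iota$ suffices. Passing to the nearest net point changes $Z$ by at most $3Y/N$ and $a(u)$ by at most $1/N$. Hence, for all $(u,y)$,
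\[
Z(u,y)\lesssim Y\big[1/N+(a(u)+1/N)\sqrt{n\iota/N}\big].
\]
Every summand, clean or corrupted, has absolute value at most $Y$. So corruption changes the average by at most $2\epsilon Y$. The claim follows from $a(u)^2\le\|u\|_G^2+\epsilon$ and $1/N\le\epsilon\le\sqrt\epsilon$.
\end{proof}

\section{Proof of the Minimax Lower-bounds}\label{app:lb}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lb}]
\emph{The instances.} Let $m\ge2$ with $2m+1\le d$, let $e_0,e_1,\dots,e_m,f_1,\dots,f_m$ be distinct standard basis vectors, and let $b\in(0,1]$. Put $\psi_j=(1-b)e_j+bf_j$. There are two actions, and the states are:
\begin{itemize}[leftmargin=*]
\item a start state $\{j,k\}$ for each pair $j\ne k$, whose actions have features $\psi_j$ and $\psi_k$;
\item for each $j$, a lane state $\ell_j$, a data state $s_j^e$ and a probe $s_j^f$, with features $\psi_j$, $e_j$ and $f_j$ respectively under both actions;
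\item a sink $\perp$ with feature $e_0$.
\end{itemize}
We specify $(\theta,\mu)$ by giving each coordinate a mean reward and a next state; unused coordinates are zero. Coordinate $e_0$ has $(0,\perp)$ and $e_j$ has $(1,\ell_j)$. If lane $j$ is \emph{good}, $f_j$ also has $(1,\ell_j)$. For \emph{bad} lanes we use two types of instance.
\begin{itemize}[leftmargin=*]
\item Type T: a bad $f_j$ has $(1,\perp)$, rewards are noiseless, and $b\le b_0:=1/H$.
\item Type R, for $\sigma\ge1$: a bad $f_j$ has $(0,\ell_j)$, the noise is $\mathcal N(0,\sigma^2)$, and $b\le b_0:=1$.
\end{itemize}
All features are probability vectors and each used coordinate of $\mu$ is a distribution, so Assumption~\ref{ass:lin} holds.

Only the first action matters. A good lane returns $H$ and a bad lane returns $H-\Delta$. In type R, $\Delta=Hb$. In type T, since $1-(1-b)^h\ge hb/2$ when $hb\le1$,
\begin{equation}\label{eq:gapT}
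\Delta=\sum_{h=0}^{H-1}\big(1-(1-b)^h\big)\ge\frac{H(H-1)b}4\ge\frac{H^2b}8 .
\end{equation}

\emph{Coverage.} For a parameter $q_0>0$ let $q=\min\{q_0,1/(2m)\}$. The distribution $\nu$ puts mass $q$ on each probe and mass $1/m-q\ge1/(2m)$ on each data state, with a fixed action. In every instance below, $\pi^*$ enters a lane chosen uniformly from at least $m/2$ good lanes. So for every $h$ and $w$,
\[
w^\top\Sigma_hw\le\frac2m\sum_j(\psi_j^\top w)^2\le\frac4m\sum_j\big[(e_j^\top w)^2+b^2(f_j^\top w)^2\big].
\]
Thus $\kappa_h\le\max\{8,4b^2/(mq)\}$. We take $b=\min\{b_0,\frac12\sqrt{\kappa_0mq}\}$, which gives $\kappa_h\le\kappa_0$. If $q=1/(2m)$ then $b=b_0$, because $\kappa_0\ge8$. In all cases, therefore,
\begin{equation}\label{eq:gap}
\Delta\gtrsim\min\{H,H^2\sqrt{\kappa_0mq_0}\}\ \text{ in type T},\qquad
\Delta\gtrsim\min\{H,H\sqrt{\kappa_0mq_0}\}\ \text{ in type R}.
\end{equation}

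\emph{Corruption terms.} Take $q_0=\epsilon/8$ in type T and $q_0=\sigma\epsilon/8$ in type R. In instance $k\in[m]$, only lane $k$ is bad, and $\mu_0$ is uniform on $\{\{j,k\}:j\ne k\}$.

Let $D^0$ be a clean dataset from the MDP in which all lanes are good. The laws of one tuple under this MDP and under instance $k$ are at total variation distance at most $q$ in type T and $q/\sigma$ in type R. Both are at most $\epsilon/8$. Couple the tuples of the two datasets independently and optimally. By Markov's inequality, they differ in at most $\epsilon N$ positions with probability at least $7/8$. The adversary samples $D^0$ from this coupling given the clean data, and outputs it whenever its budget allows.

For a policy $\pi$, let $z_k(\pi)$ be its probability of entering lane $k$ in instance $k$. Its suboptimality there is $z_k(\pi)\Delta$. At each start state the two action probabilities sum to one, so $\frac1m\sum_kz_k(\pi)=\frac12$. Hence $z_k(\pi)\ge1/4$ for at least a third of the indices $k$. It follows that, for some $k$, the learner's output on $D^0$ has $z_k\ge1/4$ with probability at least $1/3$. In that instance $\subopt\ge\Delta/4$ with probability at least $1/3-1/8>1/5$.

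Taking $m=\lfloor(d-1)/2\rfloor\ge d/3$ in \eqref{eq:gap} gives the two terms of (a). When $m=2$, both instances have the same $\mu_0$, so the argument also applies to learners that know it. This gives the two corruption terms of (b).

\emph{Sampling terms.} Take $m=2\lfloor(d-1)/4\rfloor\ge d/4$, and let $\mu_0$ be uniform on the states $\{2i-1,2i\}$, $i\le m/2$. In each pair one lane is bad, chosen uniformly and independently. There is no corruption. Take $q_0=1/(16N)$ in type T and $q_0=\sigma^2/(16N)$ in type R.

Switching the bad lane of one pair changes the law of the dataset by at most $1/5$ in total variation. In type T the distance is at most $2Nq\le1/8$. In type R the KL divergence is $Nq/\sigma^2\le1/16$, and Pinsker's inequality applies. So in each pair the learner enters the bad lane with probability at least $\frac12(1-\frac15)=\frac25$, and $\E\,\subopt\ge2\Delta/5$. Since $\subopt\le\Delta$, we get $\Pr(\subopt\ge\Delta/4)\ge1/5$ on average over the instances, and hence on one of them. By \eqref{eq:gap}, this gives the two sampling terms of (b).

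To finish, choose in each part the construction that gives the largest term. If $\sigma<1$, the terms involving $\sigma$ are dominated by those of type T.
\end{proof}

\section{Proof of Upper-bounds}\label{app:ub}

\begin{proof}[\bf Proof of Lemma~\ref{lem:est}]
\emph{Rewards.} Let $u=\hat\theta-\theta$, so $\|u\|\le2\sqrt d$. Even a corrupted $x_i$ belongs to $\Sc\times\A$, so $\theta$ is feasible in \eqref{eq:theta}. Also $|\phi_i^\top u|\le1$, so $\phi_i^\top u=g_u(x_i)$. First-order optimality of $\hat\theta$ gives $\sum_i(\phi_i^\top u)(\bar r_i-\phi_i^\top\hat\theta)\ge0$, that is,
\[
\|u\|_G^2\le\frac1N\sum_ig_u(x_i)(\bar r_i-\phi_i^\top\theta).
\]
Apply Lemma~\ref{lem:noise} to the single function $y=\clip_{[-\tau,1+\tau]}(r)$, with $Y=1+2\tau$ and $n=d$. By \eqref{eq:params}, replacing $\bar y(x_i)$ by $\phi_i^\top\theta$ costs at most $2\sqrt\epsilon\|u\|_G$. Hence
\[
\|u\|_G^2\lesssim Y\epsilon+Y(\|u\|_G+\sqrt\epsilon)\sqrt{d\iota/N}+\sqrt\epsilon\|u\|_G .
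\]
Solving this quadratic inequality gives $\|u\|_G\lesssim\sqrt{Y\epsilon}+Y\sqrt{d\iota/N}$. Since $\lambda\|u\|^2\le4(\epsilon+d\iota/N)$, the same bound holds for $\|u\|_\Lambda$.

\emph{Transitions.} For $V\in\mathcal V$ let $\xi_i=V(s_i')-\phi_i^\top p(V)$. Then $|\xi_i|\le H$ for all $i$, corrupted or not. By \eqref{eq:phat}, $\Lambda(\hat p(V)-p(V))=\frac1N\sum_i\phi_i\xi_i-\lambda p(V)$. Therefore
\[
\|\hat p(V)-p(V)\|_\Lambda\le H\sqrt{d\lambda}+\frac1{\sqrt\epsilon}\sup_{\|u\|_\Lambda\le\sqrt\epsilon}\frac1N\sum_i(\phi_i^\top u)\xi_i .
\]
Every such $u$ has $\|u\|_G^2\le\epsilon$ and $\|u\|\le\sqrt N$. Using $|t-\clip_{[-1,1]}(t)|\le t^2$ and then Lemma~\ref{lem:noise} with $\mathcal Y=\mathcal V$,
\[
\frac1N\sum_i(\phi_i^\top u)\xi_i\le H\|u\|_G^2+\frac1N\sum_ig_u(x_i)\xi_i\lesssim H\epsilon+H\sqrt{\epsilon n\iota/N}.
\]
Thus $\|\hat p(V)-p(V)\|_\Lambda\lesssim H\sqrt\epsilon+H\sqrt{n\iota/N}$ for all $V\in\mathcal V$. Adding the two bounds proves the lemma.
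\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lsvi}]
The algorithm solves one convex program and $H$ linear systems. Write $\beta=\beta_{d^2}$. We show that $\subopt\le4H\beta\sqrt{d\kappa}$, which implies the theorem because $\tau\le\sigma\sqrt\iota$. We may assume $\beta\le H$, since otherwise this is trivial.

Each $\hat V_h$ belongs to the fixed class of functions
\[
s\mapsto\max_a\clip_{[0,k]}\big(\phi(s,a)^\top w-\|M\phi(s,a)\|\big),
\]
where $k\in\{0,\dots,H\}$, $\|w\|\le\sqrt d+HN$ and $\|M\|_F\le H\sqrt{dN}$. These functions are $1$-Lipschitz in $w$ and in $M$. So the class has an $(H/N)$-net of log-cardinality at most $d^2\iota$ when $C_0$ is large. We work on the events of Lemmas~\ref{lem:est} and~\ref{lem:cov}.

By Cauchy--Schwarz, $|\phi^\top(\hat\theta+\hat p(\hat V_{h+1}))-\Bb\hat V_{h+1}|\le\Gamma$ everywhere. As $\Bb\hat V_{h+1}\in[0,H-h+1]$,
\[
0\le\Bb\hat V_{h+1}-\hat Q_h\le2\Gamma .
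\]
The left inequality gives $\hat V_h\le V_h^{\hat\pi}$ by backward induction. The right inequality, Lemma~\ref{lem:tele} and $\hat Q_h(s,a)\le\hat V_h(s)$ then give
\[
\subopt(\hat\pi,\tilde\pi)\le2\beta\sum_h\E_{d_h^{\tilde\pi}}\|\phi\|_{\Lambda^{-1}}
\le2H\beta\sqrt{\tfrac1H\textstyle\sum_h\tr(\Lambda^{-1}\Sigma_h)}\le2H\beta\sqrt{\kappa\,\tr(\Lambda^{-1}\Sigma_\nu)}.
\]
Finally, Lemma~\ref{lem:cov} and $\lambda\ge\epsilon/d$ yield $\tr(\Lambda^{-1}\Sigma_\nu)\le2(d+\tr(\Gl)/\lambda)\le4d$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:over}]
Let $s'$ denote a fresh clean next state. Put $k=\lceil\log_2N\rceil$ and $\gamma_j=2^{-j}H\sqrt d$ for $j\le k$. Fix one level $\gamma=\gamma_j$. For $z\in\R^d$ define
\[
I_z(s)=\mathbf 1\{\max_a\phi(s,a)^\top z>H+\gamma\},\qquad q_z=\E I_z(s'),\qquad
F(z)=\frac{Nq_z}2-\sum_iI_z(\tilde s_i').
\]
For fixed $z$ we have $\E e^{F(z)}=e^{Nq_z/2}(1-(1-e^{-1})q_z)^N\le1$. Let $\varsigma^2=\gamma^2/(2\log(N|\A|))$. By Fubini's theorem and Markov's inequality, $\E_{z\sim\mathcal N(0,\varsigma^2I)}e^{F(z)}\le4k/\delta$ with probability at least $1-\delta/(4k)$. On this event, Lemma~\ref{lem:dv} gives, for all $\|v\|\le H\sqrt d$,
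\begin{equation}\label{eq:pb}
\E_{z\sim\mathcal N(v,\varsigma^2I)}F(z)\le\frac{\|v\|^2}{2\varsigma^2}+\log\frac{4k}\delta\lesssim\frac{H^2d\iota}{\gamma^2}.
\end{equation}

Now let $v\in\mathcal W$ and $z\sim\mathcal N(v,\varsigma^2I)$. If tuple $i$ was not replaced, then $\phi(\tilde s_i',a)^\top v\le H$ for all $a$, so $\E_zI_z(\tilde s_i')\le|\A|e^{-\gamma^2/2\varsigma^2}=1/N$. Hence $\E_z\sum_iI_z(\tilde s_i')\le\epsilon N+1\le2\epsilon N$. On the other hand, if $o_v(s)>\gamma$ then $\E_zI_z(s)\ge1/2$, by symmetry of the Gaussian at the maximizing action. Hence $\E_zq_z\ge\frac12\Pr(o_v(s')>\gamma)$. Substituting both bounds into \eqref{eq:pb},
\[
\Pr(o_v(s')>\gamma)\lesssim\epsilon+\frac{H^2d\iota}{\gamma^2N}.
\]
With probability at least $1-\delta/4$ this holds at all levels $j=1,\dots,k$. Since $o_v\le H\sqrt d$, we have $o_v^2\le\gamma_k^2+\sum_{j=1}^k4\gamma_j^2\mathbf 1\{o_v>\gamma_j\}$. Taking expectations,
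\[
\E\,o_v(s')^2\lesssim\frac{H^2d}{N^2}+H^2d\,\epsilon+\frac{kH^2d\iota}N\lesssim H^2d\Big(\epsilon+\frac{\iota^2}N\Big).\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:ac}]
For fixed $\pi$, the vector $\hat p(V_{h+1}^{\pi,w})$ is linear in $w$. So the critic solves a second-order cone program with $Hd$ variables and $O(H|\Sc_0||\A|)$ constraints, which gives the running times.

Write $\beta=\beta_d$. Let $\mathcal V$ consist of the functions
\[
s\mapsto\clip_{[0,H]}\Big(\sum_a\pi_z(a\mid s)\phi(s,a)^\top v\Big),\qquad \pi_z(a\mid s)\propto e^{\phi(s,a)^\top z},
\]
with $\|v\|\le H\sqrt d$ and $\|z\|\le\sqrt{2N\log|\A|}$. Every $\pi_h^t$ is such a $\pi_z$. These functions are $1$-Lipschitz in $v$ and $2H\sqrt d$-Lipschitz in $z$, so Lemma~\ref{lem:est} applies with $n=d$. We work on the events of Lemmas~\ref{lem:est}, \ref{lem:over} and~\ref{lem:cov}, which hold together with probability at least $1-\delta$.

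\emph{Step 1: pessimism.} Fix $t$ and let $w_h^*=\theta+p(V_{h+1}^{\pi^t})$. Then $\phi^\top w_h^*=Q_h^{\pi^t}\in[0,H]$ and $\|w_h^*\|\le H\sqrt d$, so $w^*\in\mathcal W^H$. Moreover $V_{h+1}^{\pi^t,w^*}=V_{h+1}^{\pi^t}\in\mathcal V$, so $\rho_h(\pi^t,w^*)\le\beta$. Thus $w^*$ is feasible. Write $Q_h^t=\phi^\top w_h^t$, $V_h^t=V_h^{\pi^t,w^t}$ and $\rho_h^t=\rho_h(\pi^t,w^t)$. By optimality of $w^t$,
\begin{equation}\label{eq:pess}
\E_{\mu_0}V_1^t\le J(\pi^t).
\end{equation}

\emph{Step 2: the Bellman error.} In both versions $|\phi^\top v|\le BH$ everywhere for $v\in\mathcal W$. Let $\bar V=\clip_{[0,H]}(V_{h+1}^t)\in\mathcal V$ and $\zeta=\theta+p(\bar V)-w_h^t$. The range constraints give $\bar V(s_i')=V_{h+1}^t(s_i')$ for all $i$, so $\hat p(\bar V)=\hat p(V_{h+1}^t)$. By Lemma~\ref{lem:est}, $\|\zeta\|_\Lambda\le\rho_h^t+\beta$. Also $|\phi^\top\zeta|\le1+H+BH\le3BH$ everywhere. Lemma~\ref{lem:cov} now gives
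\[
\|\zeta\|_{\Sigma_\nu}\le\sqrt2\,\big(\rho_h^t+\beta+3BH\sqrt\epsilon\big).
\]
Let $o=o_{w_{h+1}^t}$. Since $V_{h+1}^t-\bar V\le o$,
\[
\Bb V_{h+1}^t-Q_h^t\le\phi^\top\big(\zeta+p(o)\big).
\]
In the global version $o=0$. In the local version, Jensen's inequality and Lemma~\ref{lem:over} give $\|p(o)\|_{\Sigma_\nu}^2\le\E\,o(s')^2\lesssim H^2d(\epsilon+\iota^2/N)$. In either case $\|p(o)\|_{\Sigma_\nu}\lesssim BH\sqrt\epsilon+H\iota\sqrt{d/N}$.

\emph{Step 3: change of measure.} For every vector $u$ we have $\E_{d_h^{\tilde\pi}}[\phi^\top u]\le\sqrt{\kappa_h}\|u\|_{\Sigma_\nu}$. By Cauchy--Schwarz, $\sum_h\sqrt{\kappa_h}\le H\sqrt{\bar\kappa}$ and $\sum_h\sqrt{\kappa_h}\rho_h^t\le\sqrt{H\bar\kappa}\,\|\rho^t\|$, where $\rho^t=(\rho^t_1,\dots,\rho^t_H)$. Lemma~\ref{lem:tele} and Step 2 therefore give, for an absolute constant $C'$,
\begin{equation}\label{eq:main}
J(\tilde\pi)-\E_{\mu_0}V_1^t\le\sqrt{2H\bar\kappa}\,\|\rho^t\|+C'H\sqrt{\bar\kappa}\Big(\beta+BH\sqrt\epsilon+H\iota\sqrt{d/N}\Big)+\mathrm{Reg}_t,
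\end{equation}
where $\mathrm{Reg}_t=\sum_h\E_{d_h^{\tilde\pi}}[Q_h^t(s,a)-V_h^t(s)]$.

\emph{Step 4: the actor.} For each $(s,h)$, the actor runs exponential weights on gains bounded by $H\sqrt d$. The distributions $d_h^{\tilde\pi}$ do not depend on $t$, so Lemma~\ref{lem:hedge} gives $\frac1N\sum_t\mathrm{Reg}_t\le H^2\sqrt{2d\log|\A|/N}$.

Combine \eqref{eq:pess} with \eqref{eq:main}, use $\|\rho^t\|\le\sqrt H\beta$, and average over $t$. Since $\bar\kappa\ge1$ and $\tau\le\sigma\sqrt\iota$, the theorem follows.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:agn}]
The parameters satisfy \eqref{eq:params}, so the lemmas hold with $\beta=\beta_d$ evaluated at the true $\epsilon$. Steps 2--4 above, including \eqref{eq:main}, did not use the constraints $\rho_h\le\beta$. Comparing the penalized objective at $w^t$ and at $w^*$ gives
\[
\E_{\mu_0}V_1^t+\sqrt{2H\kappa_0}\,\|\rho^t\|\le J(\pi^t)+H\sqrt{2\kappa_0}\,\beta .
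\]
Add this to \eqref{eq:main}. Because $\bar\kappa\le\kappa_0$, the terms in $\|\rho^t\|$ can be dropped. Averaging over $t$ completes the proof.
\end{proof}

\section{Lower-bound for Efficient Learners}\label{app:hard}

\begin{proof}[\bf Proof of Theorem~\ref{thm:hard}]
We turn the learner into a randomized selector for SAT and then use the self-reduction argument of \citet{selman1979}.

\emph{The feature map.} Let $F_1,F_2$ be Boolean formulas on the same variables. Put $q=\epsilon/10$ and $K=\sqrt d/2>1$. Let $b$ be the largest power of two that is at most $\min\{1/(HK),\frac12\sqrt{\kappa_0q}\}$. Take the states and features of Appendix~\ref{app:lb} with $m=2$, but replace the probe $s_j^f$ by one state $(j,y)$ for each assignment $y$. This state has feature $f_j$ if $F_j(y)$ is true, and $e_0$ otherwise. A circuit for $\phi$ can be built from $F_1,F_2$ in polynomial time.

\emph{The MDP.} Suppose that $F_g$ has a satisfying assignment $y^*$ and that the other formula $F_k$ has none. Let the coordinates $e_0,e_1,e_2,f_g$ behave as in Appendix~\ref{app:lb}, with lane $g$ good. Give coordinate $f_k$ reward $1$ and the signed measure that puts weight $1-K$ on $\ell_k$ and weight $K$ on $\perp$. Rewards are noiseless.

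No state-action pair has feature $f_k$. The only feature that involves it is $\psi_k$, which leads to $\perp$ with probability $bK\le1/H$ and to $\ell_k$ otherwise. So all transitions are valid. Moreover $\|\theta\|=2\le\sqrt d$, and since $d\ge7$,
\[
\Big\|\sum_{s'}|\mu(s')|\Big\|^2=4+(2K-1)^2=d-2\sqrt d+5\le d .
\]
Assumption~\ref{ass:lin} therefore holds. By \eqref{eq:gapT} with $bK$ in place of $b$, entering lane $k$ costs
\[
\Delta\ge H^2bK/8\gtrsim\min\{H,H^2\sqrt{d\kappa_0\epsilon}\}.
\]
Choose $c$ so that the error bound in the theorem is at most $\Delta/10$.

Let $\nu$ put mass $q$ on $(g,y^*)$ and mass $(1-q)/2\ge1/4$ on each of $s_1^e,s_2^e$, with a fixed action $a$. The optimal policy has feature $\psi_g$ at every step, and $(\psi_g^\top w)^2\le2(e_g^\top w)^2+2b^2(f_g^\top w)^2$. Hence $\bar\kappa\le\max\{8,2b^2/q\}\le\kappa_0$.

\emph{The adversary.} Let $D^0$ be obtained from the clean data by replacing each sample at $(g,y^*)$ with an independent uniform choice from the two tuples $(s_j^e,a,1,\ell_j)$, $j=1,2$. By Markov's inequality this needs at most $\epsilon N$ replacements with probability at least $0.9$, and in that case the adversary outputs $D^0$. Unconditionally, $D^0$ consists of $N$ i.i.d.\ uniform draws from these two tuples. It can thus be sampled without knowing $g$ or $y^*$.

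\emph{The selector.} Run the learner on $\phi$ and a sample of $D^0$, and draw the first action of its policy. With probability at least $0.9-0.1=0.8$ the policy has suboptimality at most $\Delta/10$, and then it enters lane $g$ with probability at least $0.9$. So we identify $g$ with probability at least $0.72$. A majority vote over independent runs makes the error exponentially small. We impose the polynomial time limit on every run, so the selector returns some index on every input.

Given a formula $F$, apply the selector to its two restrictions at the first variable, keep the selected one, and repeat. Suppose the current formula is satisfiable. If both restrictions are satisfiable, either choice is fine. If exactly one is, the selector finds it except with exponentially small probability. So for satisfiable $F$ we reach a satisfying assignment with probability at least $1/2$. We accept only after checking the assignment, which shows that $\mathrm{SAT}\in\mathsf{RP}$.
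\end{proof}

\section{Technical Lemmas}

\begin{lemma}[Matrix Chernoff bound, \citealp{tropp2012}]\label{lem:chernoff}
If $X_1,\dots,X_N$ are independent $d\times d$ matrices with $0\preceq X_i\preceq LI$ and $\E X_i=I$, then $\Pr\big(\lambda_{\min}(\sum_iX_i)\le N/2\big)\le de^{-N/(8L)}$.
\end{lemma}

\begin{lemma}[Exponential weights, Theorem 2.2 of \citealp{cbl2006}]\label{lem:hedge}
Let $g_1,\dots,g_N:\A\to[-L,L]$ be any sequence, and let $\pi^t(a)\propto\exp(\eta\sum_{k<t}g_k(a))$ with $\eta=\sqrt{2\log|\A|/N}/L$. Then for every $a\in\A$,
\[
\sum_t\big(g_t(a)-\E_{a'\sim\pi^t}g_t(a')\big)\le L\sqrt{2N\log|\A|}.
\]
\end{lemma}

\begin{lemma}[Donsker--Varadhan inequality; see \citealp{catoni2007}]\label{lem:dv}
For probability measures $\mathcal P,\mathcal Q$ and a bounded measurable function $F$, $\ \E_{\mathcal Q}F\le\mathrm{KL}(\mathcal Q\|\mathcal P)+\log\E_{\mathcal P}e^F$.
\end{lemma}

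\end{document}
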